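# A UNIFORM BOUND WITH SMIRNOV'S CORRECTION FOR THE TAIL PROBABILITY OF KOLMOGOROV–SMIRNOV STATISTICS

Claude

*Autonomous unpublished manuscript*

From an exact identity involving the overshoot of a random walk, we show that for an i.i.d. sample of any size $n$ and every $\zeta>0$,

$$P\{\sup\nolimits_x(F(x)-\hat F_n(x))>\zeta\}\le \exp\Big\{-2n\zeta^2-\tfrac49n\zeta^4-\tfrac23\zeta+\zeta^2+\tfrac1{3n}\Big\}.$$

The coefficients $2$, $4/9$ and $2/3$ are sharp. We also prove that Massart's bound $e^{-2n\zeta^2}$ may be multiplied by $e^{-c\zeta}$ for all $n$ and $\zeta$ if and only if $c\le 0.3145\ldots$.

## 1. Introduction.

Suppose that $X_1,\dots,X_n$ are independent with a common continuous distribution function $F$, and let $\hat F_n$ be their empirical distribution function. The one-sided Kolmogorov–Smirnov statistics

$$D_n^+=\sqrt n\,\sup\nolimits_x(\hat F_n(x)-F(x)),\qquad D_n^-=\sqrt n\,\sup\nolimits_x(F(x)-\hat F_n(x))$$

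have the same law, which does not depend on $F$. Smirnov (1944) found that $P\{D_n^->\sqrt n\zeta\}=\exp(-2n\zeta^2-\frac23\zeta)+o(n^{-1/2})$ when $\lambda=\sqrt n\zeta$ is held fixed. We turn this approximation into an inequality that holds for every sample size.

**THEOREM 1.** *For all $n\ge1$ and $\zeta>0$,*
$$P\{D_n^->\sqrt n\zeta\}\le \exp\Big\{-2n\zeta^2-\tfrac49n\zeta^4-\tfrac23\zeta+\zeta^2+\tfrac1{3n}\Big\}.$$

This exponent exceeds Smirnov's by $(\frac13+\lambda^2-\frac49\lambda^4)/n$. The numerator is at most $43/48$ and is negative for $\lambda\ge1.6$, which gives the following.

**COROLLARY.** *For all $n\ge 1$ and $\zeta>0$,*
$$P\{D_n^->\sqrt n\zeta\}\le\exp\Big\{-2n\zeta^2-\tfrac23\zeta+\tfrac{43}{48n}\Big\}.$$
*If $\sqrt n\zeta\ge1.6$, the term $43/(48n)$ may be omitted.*

Theorem 1 also yields the best linear correction that needs no remainder term. Put
$$c_0=\min_{0<\zeta<1}\{-\zeta^{-1}\log(1-\zeta)-2\zeta\}=0.3145\ldots.$$

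**THEOREM 2.** *The inequality $P\{D_n^->\sqrt n\zeta\}\le\exp(-2n\zeta^2-c\zeta)$ holds for all $n\ge1$ and $\zeta>0$ if and only if $c\le c_0$. For $n\ge2$ it holds with $c=1/3$.*

Dvoretzky, Kiefer and Wolfowitz (1956) obtained the bound $Ce^{-2n\zeta^2}$ without specifying $C$, and Hu (1985) obtained it with $C=2\sqrt2$. The value $C=1$ was conjectured by Birnbaum and McCarty (1958) and proved by Massart (1990) for $\lambda\ge\min\{(\frac12\log2)^{1/2},1.0841n^{-1/6}\}$. Massart's proof passes through an estimate whose leading correction is also Smirnov's, but that estimate requires $n\ge39$ and a restricted range of $\lambda$, and it has a positive remainder. Reeve (2024, Theorem 1 and Corollary 2) proved that, for all $n$ and $0<\zeta<1$,

$$P\{D_n^->\sqrt n\zeta\}\le e^{-nI(\zeta)}\le\exp(-2n\zeta^2-\tfrac49n\zeta^4).\tag{1}$$

Here $I(\zeta)=2\zeta^2+\frac49\zeta^4+\frac{32}{135}\zeta^6+O(\zeta^8)$ is the least Kullback–Leibler divergence between two Bernoulli laws whose means differ by $\zeta$.

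Theorem 2 is strictly stronger than Massart's inequality at every $n$ and $\zeta$. Theorem 1 improves on both bounds in (1) whenever $\frac23\zeta-\zeta^2-\frac1{3n}>n\{I(\zeta)-2\zeta^2-\frac49\zeta^4\}$. For large $n$ this covers $n^{-1}\le\zeta\le n^{-1/5}$, and hence every fixed significance level. For fixed $\zeta$ and $n\to\infty$, the first bound in (1) remains the better one.

## 2. Proof of the main results.

Write $a=n\zeta$ and $T(a)=P\{D_n^->\sqrt n\zeta\}$. Since $T(0)=1$ and $T(n)=0$, we may assume $0<a<n$. Primes denote derivatives in $a$, taken at noninteger points.

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and let $b_k$ be the density of $S_k=U_1+\dots+U_k$, with $b_0$ the unit mass at $0$. Define
$$N=\min\{k:S_k>a\},\qquad R=S_N-a,\qquad p_k=P(N=k).$$
For $k>a$, let $P_k$ and $E_k$ refer to conditioning on $S_k=a$. Under $P_k$ the variable $U=U_k$ has mean $a/k$ and law $b_{k-1}(a-u)\,du/b_k(a)$ on $(0,1)$. Conditioning on $S_{k-1}=a-u$ gives

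$$P(N=k,\ R\in dr)=b_k(a)P_k(U<1-r)\,dr,\qquad p_k=(1-a/k)\,b_k(a).\tag{2}$$

Finally let $f_k=n(n-1)\cdots(n-k+1)/n^k$, so that $f_{k+1}=(1-k/n)f_k$.

We begin with a ladder-height representation of Pollaczek–Khinchine type. The Poisson process approach behind such formulas is that of Dwass (1974); here we check the formula directly.

**LEMMA 1.** $T(a)=\sum_{k}f_kp_k=\sum_k (k/n)f_kP(S_k>a)$.

PROOF. Put $w_i=(i-a)/n$. The formula of Birnbaum and Tingey (1951) states that
$$T(a)=\frac an\sum_{a<i\le n}\binom ni w_i^{\,i}(1-w_i)^{n-i-1}.$$
Insert $(k-1)!\,b_k(a)=\sum_{a<i\le k}(-1)^{k-i}\binom ki(i-a)^{k-1}$ in (2) and write $k=i+l$. Then
$$\sum_kf_kp_k=\sum_{a<i\le n}\binom ni w_i^{\,i-1}\sum_{l=0}^{n-i}\binom{n-i}l(-w_i)^l\Big(w_i+\frac ln\Big).$$
The inner sum equals $w_i(1-w_i)^{n-i-1}a/n$, which proves the first equality. The second is summation by parts. ∎

For a sequence $g_k$ write $\langle g\rangle=T(a)^{-1}\sum_{a<k\le n}f_kp_kg_k$. By Lemma 1 this is an average. Let $\delta_k=k-2a$. By (2), $kb_k=4ap_k+\delta_k^2b_k/k$, so differentiating Lemma 1 gives

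$$-\frac{nT'}{T}=4a+\psi,\qquad\text{where}\quad \psi=\frac1T\sum_k\frac{f_kb_k\delta_k^2}{k}=\Big\langle\frac{\delta^2}{k-a}\Big\rangle\ge0.\tag{3}$$

To extract the constant $2/3$ from $\psi$, we use two moments of the overshoot:
$$s_k=E(1-2R\mid N=k),\qquad t_k=E(\tfrac43R-2R^2\mid N=k),\qquad \Omega(a)=\langle\delta s-t\rangle .$$
By (2),

$$p_ks_k=\int_0^1u(1-u)\,b_{k-1}(a-u)\,du,\qquad p_kt_k=\frac23\int_0^1u(1-u)^2\,b_{k-1}(a-u)\,du.\tag{4}$$

Both are continuous piecewise polynomials in $a$ that vanish at $a=0$ and for $a\ge k$. Since $\int_u^1(2v-1)\,dv=u(1-u)$, the first equals $E(2U_k-1;\,S_k>a)$. By symmetry,

$$kp_ks_k=E(2S_k-k;\ S_k>a).\tag{5}$$

**LEMMA 2.** $\{n+\Omega(a)\}\,T(a)=\int_a^n(4y+\frac23)T(y)\,dy$. *Consequently $n+\Omega>0$ and*

$$\log T(a)=-\log\Big(1+\frac{\Omega(a)}n\Big)-\int_0^a\frac{4y+2/3}{n+\Omega(y)}\,dy.\tag{6}$$

PROOF. From (5), $(p_ks_k)'=\delta_kb_k/k$. Integration by parts in (4) gives $(p_kt_k)'=\frac23p_k-2p_ks_k$. Hence
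$$\{p_k(\delta_ks_k-t_k)\}'=\delta_k^2b_k/k-\tfrac23p_k.$$
Summing against $f_k$ gives $(\Omega T)'=(\psi-\frac23)T$. By (3), $\{(n+\Omega)T\}'=-(4a+\frac23)T$. The function $(n+\Omega)T$ has limit $n$ at $a=0$ and limit $0$ at $a=n$, and both assertions follow. ∎

It remains to bound $\Omega$ from both sides. We use Wald's identity in the manner of Stein (1986). Splitting the event in (5) into $\{S_{k-1}>a\}$ and $\{N=k\}$ gives
$$kp_ks_k-(k-1)p_{k-1}s_{k-1}=p_k(1-s_k-\delta_k).$$
Multiply by $f_kg_k$ and sum by parts, using $f_{n+1}=0$. For every sequence $g$,

$$\langle(\delta-1+s)g\rangle=\big\langle ks_k\{(1-k/n)g_{k+1}-g_k\}\big\rangle.\tag{7}$$

We also need the following estimates, whose proof is postponed.

**LEMMA 3.** *Let $k>a$, $m=a/k$ and $x=1-2m=\delta_k/k$. Then*

(a) $\frac23m\le s_k\le m$;

(b) $s_{k+1}\le s_k$;

(c) $\frac13s_k(1-s_k)\le t_k\le\frac23s_k(1-s_k)$;

(d) $6(1-m)s_k\le1+(1-3x^2)/(k+1)$.

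Take $g=s$ in (7). By (b), $\langle\delta s\rangle\le\langle s(1-s)\rangle-\langle k^2s^2\rangle/n$. Then (a) and (c) give
$$\Omega(a)\le\tfrac23\langle s(1-s)\rangle-\frac{4a^2}{9n}\le\frac16-\frac{4a^2}{9n}.$$
Use this in the integral in (6), together with $1/(n+\Omega)\ge1/n-\Omega/n^2$. The result is

$$G(a):=\log T(a)+2n\zeta^2+\tfrac49n\zeta^4+\tfrac23\zeta-\zeta^2-\tfrac1{3n}\ \le\ -\log\Big(1+\frac{\Omega(a)}n\Big)-\xi,\tag{8}$$

where
$$\xi=\frac\alpha n+\beta\zeta^2,\qquad \alpha=\frac13-\frac\zeta9,\qquad \beta=\frac23+\frac{8\zeta}{81}.$$

Theorem 1 asserts that $G\le0$, so we need a lower bound for $\Omega$. It may involve $\psi$, because we shall apply it only where $G$ is increasing.

**LEMMA 4.** *If $\zeta\le2/3$, then*
$$-\Omega(a)\le\Big(\frac13-\frac\zeta4\Big)\psi+\frac{2n\zeta^2}{3(1+\zeta)}+\frac1{12}+\frac{5\zeta}{24}.$$

PROOF. We first show that, for $a<k\le n$,

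$$\delta_k\big(\tfrac13-s_k\big)\le\Big(\frac13-\frac\zeta4\Big)\frac{\delta_k^2}{k-a}+\frac1{24}+\frac\zeta8.\tag{9}$$

Put $q=\delta_k^2/(k-a)$. If $\delta_k\ge0$, Lemma 3(a) bounds the left side by $\delta_k^2/(3k)=(1-m)q/3$. This suffices, since $m\ge\zeta$.

Now let $\delta_k=-d<0$, so that $k-a=(k-d)/2$, and put $\kappa=k/(k+1)$. By Lemma 3(d) the left side of (9) is at most $q/6+\rho$, where
$$\rho=\frac{\kappa d(1-3x^2)}{3(k-d)}=\frac{\kappa|x|(1-3x^2)}{3(1-|x|)}.$$
Since $24y^3-11y+3>0$ for $y\ge0$, we have $\rho\le1/8$. We also have
$$\rho-\frac q6\le\frac{d(\kappa-d)}{3(k-d)}\le\frac{\kappa^2}{12(k-\kappa)}=\frac1{12(k+1)}\le\frac1{24}.$$
Averaging these two bounds on $\rho$ with weights $\frac32\zeta$ and $1-\frac32\zeta$ proves (9).

Next let $z=\langle k^2s\rangle/n$. Taking $g=1$ in (7) gives $\langle\delta\rangle=\langle1-s\rangle-z$. By Lemma 3(a), $z\le\zeta\langle k\rangle=\zeta(2a+\langle1-s\rangle-z)$, that is,
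$$z\le\frac{2n\zeta^2+\zeta\langle1-s\rangle}{1+\zeta}.$$
With Lemma 3(c) this yields
$$\langle t\rangle-\tfrac13\langle\delta\rangle\le\frac{2n\zeta^2}{3(1+\zeta)}+\frac13\Big\langle(1-s)\Big(2s-\frac1{1+\zeta}\Big)\Big\rangle.$$
Maximizing over $s$, the last term is at most $(1+2\zeta)^2/\{24(1+\zeta)^2\}\le(1+2\zeta)/24$. Adding the average of (9) proves the lemma. ∎

PROOF OF THEOREM 1. If $n=1$ or $\zeta\ge2/3$, then $\zeta^2-\frac23\zeta+\frac1{3n}>0$ and the claim follows from (1). So let $n\ge2$, and suppose that $G$ is positive somewhere in $(0,2n/3)$.

The function $G$ is continuous and piecewise smooth, and $G(0)<0$. Hence there is a noninteger $a\in(0,2n/3)$ with $G(a)>0$ and $G'(a)>0$. By (3), the latter means that
$$\psi<\tfrac23-2\zeta+\tfrac{16}9n\zeta^3.$$
At this point Lemma 4 gives $-\Omega/n\le A/n+B\zeta^2$, where
$$A=\frac{11}{36}-\frac{5\zeta}8+\frac{\zeta^2}2,\qquad B=\frac2{3(1+\zeta)}+\frac{16\zeta}{27}-\frac{4\zeta^2}9.$$
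We have $\zeta\ge\frac32\zeta^2$, and the tangent at $\zeta=2/3$ gives $2/\{3(1+\zeta)\}\ge0.56-0.24\zeta$. Therefore
$$\alpha-A=\frac1{36}+\frac{37\zeta}{72}-\frac{\zeta^2}2\ge\frac1{18n}+\frac{\zeta^2}4,$$
$$\beta-B=\zeta\Big\{\frac2{3(1+\zeta)}-\frac{40}{81}+\frac{4\zeta}9\Big\}\ge\zeta(0.066+0.204\zeta)\ge\frac{9\zeta^2}{32}.$$
Since $0<\alpha\le1/3$ and $0<\beta\le3/4$, it follows that
$$\xi+\frac\Omega n\ge\frac12\Big(\frac1{3n}+\frac{3\zeta^2}4\Big)^2\ge\frac{\xi^2}2.$$
Thus $1+\Omega/n\ge1-\xi+\xi^2/2\ge e^{-\xi}$. Now (8) gives $G(a)\le0$, a contradiction. This proves Theorem 1, subject to Lemma 3. ∎

PROOF OF LEMMA 3. We use the following case of the cut criterion of Karlin and Novikoff (1963). Suppose that $Y$ and $Y^*$ are bounded with equal means, and that $Y$ is constant or has a log-concave density with respect to the law of $Y^*$. Then $E\phi(Y)\le E\phi(Y^*)$ for every convex $\phi$. (The density exceeds $1$ only on an interval; subtract from $\phi$ its chord over that interval.)

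Given $\mu\in(0,1)$, let $V$ have mean $\mu$ and density proportional to $e^{2\theta v}$ on $(0,1)$. With $L(\theta)=\coth\theta-1/\theta$,
$$2\mu-1=L,\qquad EV(1-V)=\frac{L}{2\theta},\qquad \frac{dL}{d\theta}=1-L^2-\frac{2L}\theta.$$
The odd function $L$ is concave on $[0,\infty)$, because $\theta^3\cosh\theta\le\sinh^3\theta$ there, as a comparison of Taylor coefficients shows. Hence $dL/d\theta\le L/\theta\le1/3$, which says that

$$\tfrac23\mu(1-\mu)\le EV(1-V)\le\tfrac16.\tag{10}$$

By the cut criterion, the lower bound in (10) holds for every log-concave law on $[0,1]$ with mean $\mu$.

(a) By (2) and (4), $(1-m)s_k=E_kU(1-U)$. The $b_k$ are log-concave, so the law of $U$ under $P_k$ is log-concave, with mean $m$. The lower bound follows from (10), and the upper bound is Jensen's inequality.

(b) By (4), $s_k$ is the mean of the law $\pi_k$ proportional to $(1-u)b_{k-1}(a-u)\,du$. Let $k\ge2$ and $y_1<y_2$. Log-concavity gives $b_{k-1}(y_2-v)b_{k-1}(y_1)\ge b_{k-1}(y_1-v)b_{k-1}(y_2)$ for $v>0$. Integrating over $v\in(0,1)$ shows that the likelihood ratio of $\pi_{k+1}$ to $\pi_k$ is nonincreasing, so $s_{k+1}\le s_k$. For $k=1$ we have $s_2\le a/2<a=s_1$.

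(c) By (4), $t_k=\frac23\int u(1-u)\,\pi_k(du)\le\frac23s_k(1-s_k)$. By (2), the law of $R$ given $N=k$ is log-concave, and its mean is $\mu=(1-s_k)/2$. Hence
$$t_k=2E\{R(1-R)\mid N=k\}-\tfrac23\mu\ge\tfrac23\mu(1-2\mu)=\tfrac13s_k(1-s_k).$$

(d) There is equality for $k=1$. For $k\ge2$ work under $P_k$, and put $Z=U_1+U_2-1$ and $\sigma^2=\operatorname{Var}U_1$. Given $Z$, the difference $U_1-U_2$ is uniform between $\pm(1-|Z|)$. Thus $3E_k(U_1-U_2)^2=E_k(1-|Z|)^2$. Since $\operatorname{Cov}(U_1,U_2)=-\sigma^2/(k-1)$, this becomes
$$4\sigma^2\,\frac{k+1}{k-1}=1+x^2-2E_k|Z|.$$
Let $V_1,V_2$ be independent copies of $V$ with $\mu=m$, and put $Z^*=V_1+V_2-1$. The same computation gives $4\operatorname{Var}V=1+x^2-2E|Z^*|$.

If $k=2$, then $Z$ is constant. Otherwise its density with respect to the law of $Z^*$ is proportional to $b_{k-2}(a-1-y)e^{-2\theta y}$, which is log-concave in $y$. In both cases $E_k|Z|\le E|Z^*|$. By (10),
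$$\sigma^2\ge\frac{k-1}{k+1}\operatorname{Var}V\ge\frac{k-1}{k+1}\cdot\frac{1-3x^2}{12}.$$
Substituting in $(1-m)s_k=(1-x^2)/4-\sigma^2$ proves (d). ∎

PROOF OF THEOREM 2. For $n=1$ the tail probability is $(1-\zeta)_+$, so the inequality holds exactly when $c\le c_0$. Since $c_0<1/3$, it suffices to prove, for $n\ge2$, that
$$\Lambda(a):=-n\log T(a)-2a^2\ge a/3.$$
By (3), $\Lambda(a)=\int_0^a\psi$ for $a<n$, and $\Lambda=\infty$ from $n$ on. In particular $\Lambda$ is nondecreasing. The Corollary gives $\Lambda(a)\ge\frac23a-\frac{43}{48}$, which settles $a\ge11/4$.

For $a<1$, the terms $k=1,2$ of (3) give $\psi\ge(1-2a)^2+a(1-a)^2$. Hence
$$\Lambda(a)/a\ge1-\tfrac32a+\tfrac23a^2+\tfrac14a^3.$$
This cubic is convex on $[0,1]$, and its tangent at $3/4$ exceeds $1/3$ on that interval.

Next we show that $\Lambda(1)\ge2/3$. Lemma 1 gives $T(1)=1-u/n$, where $u=(1+1/n)^{n-1}\ge e(1+1/n)^{-3/2}$. Since $-\log(1-y)\ge2y/(2-y)$,
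$$\{-n\log T(1)\}^{-1}\le e^{-1}(1+1/n)^{3/2}-1/(2n).$$
The right side is convex in $1/n$, and it is less than $3/8$ at $1/n=0$ and at $1/n=1/10$. This covers $n\ge10$. For $n=2,\dots,9$ the values of $\Lambda(1)$, to three decimals, are $0.773$, $0.694$, $0.680$, $0.678$, $0.680$, $0.682$, $0.685$ and $0.687$.

Finally, if $k-1<a<k\le n$, then $N\ge k$. So $T\le f_k$, and (3) gives $\psi\ge(k-a)^{k-1}\delta_k^2/k!$. For $k=2$ this lower bound has integral $1/6$ over $(1,2)$. For $k=3$ it is at least $1/6$ on $(2,5/2)$. Therefore
$$\Lambda(1)\ge\tfrac23,\qquad\Lambda(2)\ge\tfrac56,\qquad\Lambda(\tfrac52)\ge\tfrac{11}{12}.$$
By monotonicity, $\Lambda(a)\ge a/3$ on each of $[1,2]$, $[2,\frac52]$ and $[\frac52,\frac{11}4]$. ∎

## 3. Concluding remarks.

(i) Let $M=\sqrt nD_n^-$. Letting $a\to0$ in Lemma 2 gives $E(2M^2+\frac23M)=n$ for every $n$. Suppose that $T\le\exp(-2n\zeta^2-\gamma\zeta+c/n)$ for all $\zeta$, with $\gamma,c\ge0$. Then $E(2M^2+\gamma M)\le n+c$, so $(\gamma-\frac23)EM\le c$. Since $EM\to\infty$, the coefficient $2/3$ cannot be increased in the Corollary or in Theorem 1.

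If $\gamma=2/3$ and $c=0$, the supposed bound would have to be an equality for all $\zeta$, which is impossible because $T(n)=0$. So for every $n$, Smirnov's formula needs either a remainder or a restriction on $\zeta$ to be an upper bound.

(ii) Cramér's theorem for the binomial law, together with (1), gives $n^{-1}\log T(n\zeta)\to-I(\zeta)$. The coefficients $2$ and $4/9$ are therefore sharp as well.

(iii) The other constants in Theorem 1 and the Corollary are not claimed to be optimal. The case $n=1$, $\zeta=0.7$ shows that $43/48$ cannot be replaced by $0.24$. The threshold $1.6$ cannot be replaced by $1$: at $n=2$, $\lambda=1$ the tail probability is $0.0858$, while Smirnov's formula gives $0.0845$.

(iv) By the Corollary, $F\le\hat F_n+\zeta$ everywhere with probability at least $1-\varepsilon$ when
$$\zeta=\Big(\frac{\log(1/\varepsilon)}{2n}+\frac1{2n^2}\Big)^{1/2}-\frac1{6n}.$$
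For $n=20$ and $\varepsilon=0.05$ this is $0.2676$. Massart's inequality gives $0.2737$, and the exact value is $0.2647$. At that exact value, the bounds of Hu, Massart, Reeve and Theorem 1 are $0.172$, $0.061$, $0.058$ and $0.053$ respectively.

(v) Doubling any of our upper bounds gives a bound for the two-sided statistic $\max(D_n^+,D_n^-)$. The upper bounds also hold for discontinuous $F$, since the quantile transformation then restricts the supremum to a subset of $[0,1]$.

(vi) Using only $\psi\ge0$ in (3) already gives $T\le e^{-2n\zeta^2}$ for all $n$ and $\zeta$. Thus Lemma 1 contains a short proof of the Birnbaum–McCarty conjecture.
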